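# Online Reinforcement Learning with Small Environment Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Markov decision processes in which an adversary picks a new environment in every episode, with transitions within distance $\kappa$ of a known reference. With $S$ states, $A$ actions and horizon $H$, unrestricted transitions require about $A^H$ episodes to compete with the best Markov policy. We ask whether a small $\kappa$ removes the horizon from the exponent, and show that the answer depends on the distance.

In total variation it does not. Once $S\ge (AH/\kappa)^{O(\log H)}$, the minimax regret equals that of the unrestricted problem up to polynomial factors. For example, $\kappa=H^{-100}$, two actions and $2^{O(\log^2H)}$ states require $2^{(1-o(1))H}$ episodes. The hard environments average to an imaginary environment that runs a sum-check verifier.

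In likelihood ratio it does. The logarithm of the number of episodes needed is $1+\kappa^2H$ up to polylogarithmic factors.

## 1 Introduction

Online reinforcement learning can handle rewards that change arbitrarily, provided the transitions stay fixed (Even-Dar et al., 2009; Zimin and Neu, 2013). In many applications the transitions change as well. A device that serves a different user in each session faces slightly different dynamics each time, and the users need not arrive in random order. If transitions may change arbitrarily, learning takes a number of episodes exponential in the horizon (Tian et al., 2021).

In this paper, every step of every episode may be perturbed, but only by $\kappa$. Existing guarantees for this setting either stay exponential in $H$ or contain a term proportional to $\kappa T$ after $T$ episodes. They leave two problems open. First, is the exponential cost necessary when $\kappa$ is small? It is natural to guess that $H$ in the exponent should become $\kappa H$, the expected number of altered steps. Second, which notion of similarity permits efficient learning at a radius that does not shrink polynomially with the number of states?

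Our answer to the first problem can be described in terms of the *imaginary environment* of H. Jin et al. (2022). To analyze federated Q-learning, they replace a family of environments by a single environment with the averaged kernel, and compare values with it.

In our construction, the imaginary environment acts as a disguise. If the kernels of different steps are drawn independently, trajectories are distributed exactly as in the imaginary environment. We build exponentially many families with the same imaginary environment. It is the verifier of an interactive proof, in which a false claim becomes true only through a rare transition. A tiny perturbation suffices to control these transitions, and hence to withhold all information from a learner who has not guessed the entire proof.

For the second problem, we use a comparison with the known reference as a rough first estimate on short time intervals, and reduce its error recursively. This gives an algorithm, `ProbeHedge`, that evaluates all Markov policies from a much smaller set of exploratory ones.

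Our contributions are as follows.

- We determine the minimax regret under total-variation heterogeneity, up to polynomial factors, for quasi-polynomially large state spaces. It is the same as for unrestricted transitions, so the guess above is false.
- We show that with a fixed and known reward, ignoring all data and playing the reference policy is minimax optimal, up to a constant, for exponentially many episodes.
- We prove that under likelihood-ratio heterogeneity the exponent is $\kappa^2H$ up to polylogarithmic factors. Quasi-polynomially many episodes suffice even at $\kappa=H^{-1/2}$.

## 2 Related Work

**Adversarial transitions.** Yu and Mannor (2009) bound the average regret by a non-vanishing term that depends on the range of the transitions. Abbasi-Yadkori et al. (2013) obtain sublinear regret with full information. With bandit feedback, Tian et al. (2021) prove a lower bound of order $\min\{T,\sqrt{2^HT}\}$. Schlisselberg et al. (2026) show that $A^H$ is the right dependence for Markov comparators, and Wang et al. (2026) obtain $(SA)^H$ for history-dependent ones. These lower bounds place no restriction on the size of the changes. Schlisselberg et al. also show that the exponent drops to $O(\Lambda)$ when only $\Lambda$ fixed steps are adversarial.

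**Corrupted MDPs.** T. Jin et al. (2023) achieve regret $\tilde O(\sqrt T+C^P)$, where $C^P$ is the total transition corruption and polynomial factors in $S,A,H$ are hidden. In our setting $C^P$ can be of order $\kappa HT$. Their bound is therefore vacuous at $\kappa=H^{-1/2}$, and at much smaller $\kappa$ when $S$ is large. For linear features, small misspecification is known to cause exponential hardness (Du et al., 2020; Lattimore et al., 2020). In our lower bounds every episode is an exact tabular MDP.

**Federated RL and latent MDPs.** H. Jin et al. (2022) prove that their algorithm `QAvg` converges to the optimal Q function of the imaginary environment, and bound the resulting error linearly in the heterogeneity. Their agents perform exact Bellman updates, whereas our learner sees one trajectory per environment. Our hard instances are i.i.d., so they are also latent MDPs (Kwon et al., 2021).

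**Interactive proofs and error reduction.** Our verifier repeats the basic step of the sum-check protocol of Lund et al. (1992). Small-space public-coin verifiers of this kind appear in Fortnow and Lund (1993). The recursion in Section 4 is a form of the combination formula of Smolyak (1963). We take its matrix version from the work of Chattopadhyay and Liao (2020, 2024) on pseudorandomness for branching programs.

## 3 Online RL with Environment Heterogeneity

Let $S,A,H\ge2$ and $D=\lceil\log_2H\rceil$. An environment $M=(P,r)$ has kernels $P_h(\cdot|s,a)$ for $h<H$ and rewards $r_h(s,a)\in[0,1]$ for $h\le H$. The rewards sum to at most $1$ along every trajectory. The initial state $s_1$ is fixed. We write $V^\pi(M)$ for the expected total reward of a policy $\pi$, and $\Pi$ for the set of $A^{SH}$ deterministic Markov policies.

An adversary fixes $M_1,\dots,M_T$. In episode $t$ the learner runs a policy $\pi_t$ in $M_t$ and sees its trajectory and rewards. This policy may be randomized and history-dependent. The regret is
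$$
\mathrm{Reg}_T=\max_{\pi\in\Pi}\sum_{t=1}^TV^\pi(M_t)-\mathbb E\sum_{t=1}^TV^{\pi_t}(M_t).
$$

The learner knows a reference kernel $Q$ and a radius $\kappa\in(0,1]$. We consider two constraints on the kernel $P$ of every episode:
$$
\text{(TV)}\quad \tfrac12\|P_h(\cdot|s,a)-Q_h(\cdot|s,a)\|_1\le\kappa\quad\forall h,s,a;
$$
$$
\text{(LR)}\quad |P_h(s'|s,a)-Q_h(s'|s,a)|\le\kappa\,Q_h(s'|s,a)\quad\forall h,s,a,s'.
$$
Let $\mathcal R_T^{\rm TV}$ and $\mathcal R_T^{\rm LR}$ be the corresponding minimax regrets for the worst $Q$. Condition (TV) with $\kappa=1$ is the unrestricted problem.

## 4 Algorithm: `ProbeHedge`

The algorithm takes an accuracy $\varepsilon\in(0,1)$. Put $\gamma=32\kappa^2\log_2S$ under (LR) and $\gamma=2S\kappa$ under (TV). Let $\ell$ be the largest power of two not exceeding $\max\{1,\min\{H,1/(30D^2\gamma)\}\}$, and let
$$
J=\lceil\log_2(H^2/\varepsilon)\rceil,\qquad K=\lceil D+2+60D^2\gamma H\rceil(1+JD),\qquad B=\big((2J+1)SAH\big)^{K+1}.
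$$

**Probes.** Let $\mu_{h,y}\in\Pi$ maximize the $Q$-probability of being in state $y$ at step $h$, simultaneously from all earlier steps and states. It exists by backward induction.

A probe $z$ consists of times $1=h_0<\dots<h_n\le H$ with $0\le n\le K$, states $y_1,\dots,y_n$, and actions $a_0,\dots,a_n$. On $[h_{i-1},h_i)$ it plays $a_{i-1}$ if the interval has length one, and follows $\mu_{h_i,y_i}$ otherwise. From step $h_n$ on it plays $a_n$. Its *score* is the reward at step $h_n$ if $s_{h_i}=y_i$ for all $i$, and zero otherwise. Let $u_M(z)$ be the mean score in $M$. The set $\mathcal Z$ of probes has at most $(SAH)^{K+1}$ elements.

**Approximating a policy.** Fix $\pi\in\Pi$. For $I=[h,h')$, let $P_I^\pi(x,y)$ be the probability of $s_{h'}=y$ given $s_h=x$ under $P$ and $\pi$. Set $Z_I=P_I^\pi$ if $|I|=1$. Otherwise set
$$
Z_I(x,y)=\frac{Q_I^\pi(x,y)}{Q_I^{\mu}(x,y)}\,P_I^{\mu}(x,y),\qquad \mu=\mu_{h',y},
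$$
with $0/0=0$. The fraction is known to the learner and lies in $[0,1]$.

When $|I|$ is a power of two, define $X_I^{j}=Z_I$ if $j=0$ or $|I|=1$. In the remaining cases, split $I$ into halves $I',I''$ and define
$$
X_I^{j}=\sum_{i+i'=j}X_{I'}^{i}X_{I''}^{i'}-\sum_{i+i'=j-1}X_{I'}^{i}X_{I''}^{i'}.\tag{1}
$$
The superscripts are nonnegative indices, not powers.

Split $[1,h)$ into as many intervals of length $\ell$ as possible, and split the remainder according to its binary expansion. Let $X_{<h}$ be the ordered product of the matrices $X_I^J$ over these intervals, with $X_{<1}$ the identity. Put
$$
\tilde V^\pi(M)=\sum_{h=1}^H\sum_yX_{<h}(s_1,y)\,r_h(y,\pi_h(y)).
$$
Expanding the products gives
$$
\tilde V^\pi(M)=\sum_{z\in\mathcal Z}C(\pi,z)\,u_M(z),\tag{2}
$$
with coefficients that do not depend on $M$ (Lemma 5).

**Updates.** In episode $t$, with probability $\varepsilon$, the learner runs a uniformly random probe $z_t$ and observes its score $Y_t$. It then sets
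$$
\hat V_t(\pi)=|\mathcal Z|\,C(\pi,z_t)\,Y_t/\varepsilon\qquad\forall\pi\in\Pi.
$$
Otherwise it sets $\hat V_t=0$ and plays a policy drawn from
$$
w_t(\pi)\propto\exp\Big(\eta\sum_{t'<t}\hat V_{t'}(\pi)\Big),\qquad \eta=\frac{\varepsilon}{B}\sqrt{\frac{2\ln|\Pi|}{T}}.
$$

## 5 Theoretical Analyses

We first show that no algorithm benefits much from (TV) on large state spaces. We then analyze `ProbeHedge`. All proofs are in the supplementary materials.

### 5.1 Notation

**Imaginary environment.** For a distribution $\nu$ over environments, the imaginary environment has kernels $\bar P_h=\mathbb E_\nu P_h$. A *trajectory* is a sequence of states and actions. An *outcome* is a trajectory together with its rewards.

**Lemma 1.** *Suppose $P_1,\dots,P_{H-1}$ are independent under $\nu$, and all rewards before step $H$ are zero. For every policy, the trajectory in an environment drawn from $\nu$ has the same law as in the imaginary environment.*

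**Matrix norm.** We write $\|X\|=\max_x\sum_y|X(x,y)|$. This norm is submultiplicative and equals $1$ on stochastic matrices.

### 5.2 Analysis of Total-Variation Heterogeneity

Let $A$ be a prime power and let $\mathbb F$ be the field with $q=A^b$ elements. A *secret* is a multilinear polynomial $c:\mathbb F^D\to\mathbb F$ with $c(0)=0$. A pair $(x,v)\in\mathbb F^D\times\mathbb F$ represents the claim $c(x)=v$.

The *verifier* is the following kernel $Q$, which does not depend on $c$. It starts at $(x_0,v_0)=(0,0)$ and runs $R\le(H-1)/b$ rounds of $b$ steps each. The actions in round $j$ spell an element $g_j\in\mathbb F$, and the state stores the digits as they arrive. The last transition of the round draws $\zeta_j$ uniformly from $\mathbb F\setminus\{0\}$ and moves to
$$
x_j=x_{j-1}+\zeta_je_{i_j},\qquad v_j=v_{j-1}+\zeta_jg_j.
$$
Here $e_i$ is the $i$-th unit vector, and $i_j$ is one plus the exponent of $2$ in $j$. Thus the directions are $1,2,1,3,1,2,1,\dots$. After round $R$ the state is frozen. The verifier uses at most $q^{D+2}/A$ states.

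A trajectory is *honest for $c$* if $v_j=c(x_j)$ for all $j\le R$. The Markov policy $\pi_c$ that spells $g_j=\partial_{i_j}c(x_{j-1})$ is always honest. Without knowledge of $c$, every round requires a fresh guess.

**Lemma 2.** *Every trajectory of the verifier is honest for exactly a fraction $q^{-R}$ of the secrets.*

In the verifier, a false claim can become true by luck. The next lemma writes the verifier as an average of nearby kernels, with most of the weight on one in which this cannot happen.

**Lemma 3.** *Let $\alpha\in(0,1/2]$ and $q-1\ge H/(\alpha\kappa)$. For every secret $c$ there is a random kernel $P$ with the following properties.*

1. *Its steps are independent, $\mathbb EP=Q$, and it always satisfies (TV).*
2. *With probability $\omega\ge1-\alpha$, not depending on $c$, it is "clean". All clean draws give the same kernel, under which the last claim is true only on honest trajectories.*
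3. *Along honest trajectories, its transition probabilities always equal those of $Q$.*

We let the last claim affect the reward only when the kernel is clean. By Lemma 1 the trajectories reveal nothing about $c$. By Lemma 2 the rewards almost never do.

**Theorem 1 (Minimax regret under total variation).** *Let $A$ be a prime power and suppose*
$$
(4AH/\kappa)^{D+2}\le S\le A^H.\tag{3}
$$
*Then for every $T$,*
$$
\frac1{32}\min\Big\{T,\sqrt{A^HT/S}\Big\}\le\mathcal R_T^{\rm TV}\le\min\Big\{T,\sqrt{2A^HT\,SH\ln A}\Big\}.
$$

**Remark 1.** The upper bound holds for unrestricted transitions and is of the type obtained by Schlisselberg et al. (2026). The lower bound is our contribution. If (3) holds and $\log S=o(H\log A)$, reaching average regret $1/40$ takes $A^{(1+o(1))H}$ episodes. This covers $A=2$, $\kappa=H^{-100}$ and $S=2^{O(\log^2H)}$. In particular, no bound of the form $\exp\big((1+\kappa H)\,\mathrm{polylog}(SAH)\big)$ is possible.

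Next suppose that all environments share one known reward, as in H. Jin et al. (2022).

**Theorem 2 (Fixed reward).** *With a fixed and known reward, the optimal policy for $Q$ has regret at most $\min\{2\kappa H,1\}T$ under (TV). Under the hypotheses of Theorem 1, there are a reference and a fixed reward for which every learner has worst-case regret at least*
$$
\tfrac1{20}\min\{\kappa H,1\}\,T\qquad\text{for all }T\le A^{H/2}/S.
$$

**Remark 2.** The comparison with a single environment costs an error linear in $\kappa$. Theorem 2 shows that learning from trajectories cannot improve on this order until exponentially many episodes have passed.

### 5.3 Analysis of `ProbeHedge`

Lemma 3 multiplies rare transition probabilities by large factors, which (LR) forbids. Under (LR), the matrix $Z_I$ is already accurate on short intervals, and (1) reduces its error geometrically.

**Lemma 4.** *If $\gamma|I|\le1$, then $\|Z_I-P_I^\pi\|\le\sqrt{\gamma|I|}$.*

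**Lemma 5.** *For every $\pi\in\Pi$, identity (2) holds with $|C(\pi,z)|\le(2J+1)^K$. Moreover, $|\tilde V^\pi(M)-V^\pi(M)|\le\varepsilon$ for every admissible $M$.*

**Theorem 3 (Regret of `ProbeHedge`).** *For every $\varepsilon\in(0,1)$,*
$$
\mathrm{Reg}_T\le3\varepsilon T+\frac B\varepsilon\sqrt{2TSH\ln A}.
$$
*Let $\iota=\ln(SAH/\varepsilon)$. The average regret is at most $4\varepsilon$ once*
$$
T\ge\exp\big(O((1+\kappa^2H)\,\iota^6)\big)\ \text{ under (LR)},\qquad T\ge\exp\big(O((1+S\kappa H)\,\iota^5)\big)\ \text{ under (TV)}.
$$

**Theorem 4 (Lower bound under likelihood ratio).** *Let $S\ge2AH$. Let $n$ be the least odd integer with $n\ge2\kappa^{-2}\ln(10H)$, and let $k=\lfloor(H-1)/(n+1)\rfloor$. Then $\mathcal R^{\rm LR}_T\ge0.3\,T$ for all $T\le A^k/10$.*

**Remark 3.** Theorems 3 and 4 identify the exponent under (LR) as $1+\kappa^2H$ up to polylogarithmic factors. Under (TV), quasi-polynomially many episodes suffice for $\kappa\le1/(SH)$, while Theorem 1 applies for $\kappa\ge4AH\,S^{-1/(D+2)}$. When $S\ge(4AH)^{2D+4}$, these two thresholds agree up to a factor $O(\log H)$ in $\log(1/\kappa)$.

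## 6 Contaminated Episodes

The construction also applies to a single MDP whose data are occasionally replaced. Zhang et al. (2021) obtain an error bound without explicit dependence on the dimension by assuming an exploratory reset distribution. Without such an assumption, this is impossible even for tabular MDPs and i.i.d. contamination that does not see the learner's policy.

**Corollary 1.** *Let $A$ be a prime power, $\alpha\in(0,1/2]$ and $(2AH/\alpha)^{D+2}\le S\le A^H$. For every algorithm that uses $T$ episodes, there are an MDP $M$ with optimal value $1$ and a distribution $\nu$ over MDPs with $\nu(M)\ge1-\alpha$ such that the following holds. Given episodes drawn independently from $\nu$, the algorithm outputs a policy whose expected value in $M$ is at most $(T+1)S/A^H$.*

Take $A=2$, $\alpha=2^{-D^2}$ and $S=2^{O(D^3)}$. It follows that no algorithm with $\exp(\mathrm{polylog}(SAH/\alpha))$ episodes can guarantee error $\mathrm{poly}(A,H,\log S)\,\alpha^{\theta}$, for any constant $\theta>0$.

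## 7 Conclusion

We have asked whether small environment heterogeneity removes the exponential cost of adversarial transitions. In total variation it does not, because many families of environments can hide behind one imaginary environment. In likelihood ratio, the exponent falls from $H$ to $\kappa^2H$ up to polylogarithmic factors.

Our results concern the number of episodes. `ProbeHedge` uses a known reference and is not computationally efficient. We have also not determined the complexity under (TV) between the two thresholds of Remark 3, which includes the case $S=\mathrm{poly}(H)$ with $\kappa=1/H$.

# Supplementary Materials

## A Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** The probability of a trajectory is a factor determined by the policy, multiplied by $\prod_hP_h(s_{h+1}|s_h,a_h)$. By independence, this product has mean $\prod_h\bar P_h(s_{h+1}|s_h,a_h)$. ∎

**Proof of Lemma 2.** Consider any walk $x_0,\dots,x_{2^d-1}$ in $\mathbb F^d$ with $x_j=x_{j-1}+\zeta_je_{i_j}$ and all $\zeta_j\ne0$. We claim that a multilinear polynomial $f$ vanishing on the walk is zero.

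This is clear for $d=0$. For $d\ge1$, the last coordinate changes only at $j=2^{d-1}$, from some $a$ to some $a'\ne a$. Since $i_{2^{d-1}+j}=i_j$ for $0<j<2^{d-1}$, each half is a walk of the same kind in the first $d-1$ coordinates. By induction, $f(\cdot,a)=f(\cdot,a')=0$. As $f$ is affine in its last variable, $f=0$.

We have $R\le H-1\le2^D-1$, so the walk of a trajectory extends to one with $2^D$ points. By the claim and a dimension count, evaluation at these points is a bijection from multilinear polynomials to $\mathbb F^{2^D}$. Hence, for uniform $c$ with $c(x_0)=0$, the values $c(x_1),\dots,c(x_R)$ are independent and uniform. ∎

**Proof of Lemma 3.** Let $\Delta_j=v_j-c(x_j)$ and $\Gamma_j=g_j-\partial_{i_j}c(x_{j-1})$. Multilinearity gives
$$
\Delta_j=\Delta_{j-1}+\zeta_j\Gamma_j.
$$
A false claim can therefore become true only when $\Delta_{j-1}\ne0$ and $\Gamma_j\ne0$. It does so for the single value $\zeta^*=-\Delta_{j-1}/\Gamma_j$. Given $c$, both quantities are determined by the state and action at the last step of round $j$. We modify only the rows of $Q$ at which both are nonzero.

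Independently for each round, declare it *open* with probability $\beta=1/((q-1)\kappa)\le\alpha/H$, and *closed* otherwise. In each modified row, give $\zeta^*$ probability $\kappa$ if the round is open and $0$ if it is closed. Spread the remaining mass uniformly over the other $q-2$ values.

The mean probability of $\zeta^*$ is $\beta\kappa=1/(q-1)$, so $\mathbb EP=Q$. A modified row is at total-variation distance $1/(q-1)$ or $\kappa-1/(q-1)$ from $Q$. Both numbers lie in $[0,\kappa]$. This proves property 1.

Call the draw clean if all rounds are closed. This has probability $\omega=(1-\beta)^R\ge1-\alpha$, and then a false claim stays false. This proves property 2. Honest trajectories use no modified row, which gives property 3. ∎

## B Proofs of Theorems 1 and 2 and Corollary 1

In every lower bound we draw a secret $c$ uniformly, and then draw the environments independently from a distribution $\nu_c$. A lower bound on the expected regret against a policy determined by $c$ gives the same bound for some fixed sequence of environments.

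For given $\alpha$ and $\kappa$, let $q=A^b$ be the least power of $A$ with $q-1\ge H/(\alpha\kappa)$. Then $q\le2AH/(\alpha\kappa)$. We take $\alpha=1/2$ in Theorems 1 and 2, and $\kappa=1$ in Corollary 1. In each case $q^{D+2}\le S\le A^H$. Hence the verifier and one extra state fit in the state space, and $H\ge3b$.

**Proof of Theorem 1.** *Lower bound.* Take $R=\lfloor(H-1)/b\rfloor$ and $N=q^R$. Then $N\ge2$ and $N\ge A^{H-b}\ge A^H/S$. Put $\delta=\frac18\min\{1,\sqrt{N/T}\}$.

To sample from $\nu_c$, draw $P$ as in Lemma 3, and draw an independent uniform $U\in[0,1]$. The only nonzero reward is
$$
r_H\big((x,v),a\big)=\mathbf 1\Big\{U\le\tfrac12+\tfrac\delta\omega\,\mathbf 1\{P\text{ is clean and }v=c(x)\}\Big\}.
$$
Here $\delta/\omega\le1/4$. Let $\nu_0$ have kernel $Q$ and final reward $\mathbf 1\{U\le1/2\}$.

By Lemma 1, every policy has the same trajectory law under $\nu_c$ and $\nu_0$. Given an honest trajectory, $P$ is clean with probability $\omega$ by property 3, so the reward has mean $1/2+\delta$. Given a dishonest trajectory, the reward has mean $1/2$ by property 2.

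Let $n_c$ count the episodes that are honest for $c$. The expected regret against $\pi_c$ is $\delta(T-\mathbb E_cn_c)$. By the chain rule, the laws of the whole interaction satisfy
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_c)=-\tfrac12\ln(1-4\delta^2)\,\mathbb E_0n_c\le4\delta^2\,\mathbb E_0n_c.
$$
By Lemma 2, the average of $\mathbb E_0n_c$ over $c$ is $T/N$. Pinsker's and Jensen's inequalities then bound the average of $\mathbb E_cn_c$ by
$$
\frac TN+T\sqrt{\frac{2\delta^2T}N}\le\frac T2+\frac{\sqrt2\,T}8\le\frac{3T}4.
$$
The regret is thus at least $\delta T/4=\frac1{32}\min\{T,\sqrt{NT}\}$.

*Upper bound.* We use the importance-weighting argument of Auer et al. (2002). Draw $\pi_t$ from exponential weights $w_t$ on $\Pi$. For a trajectory $\tau$, let $W_t(\tau)$ be the weight of the policies that agree with its actions. Let $p_t(\tau)$ be the product of its transition probabilities in $M_t$. Then $\tau$ is observed with probability $W_t(\tau)p_t(\tau)$.

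Assign to each policy that agrees with the observed $\tau$ the loss estimate $(1-\text{total reward})/W_t(\tau)$, and assign zero to the others. These estimates are nonnegative and unbiased. Their $w_t$-weighted second moment is at most
$$
\mathbb E\frac1{W_t(\tau)}=\sum_\tau p_t(\tau)=A^H.
$$
With step size $\eta$, the regret is therefore at most $\ln|\Pi|/\eta+\eta TA^H/2$. Optimizing $\eta$ gives the claim. ∎

The remaining lower bounds use the following fact.

**Lemma 6.** *Suppose each secret $c$ has a set $\mathcal K_c$ of trajectories, and each trajectory lies in $\mathcal K_c$ for at most a fraction $1/N$ of the secrets. Suppose that, for every policy, each outcome whose trajectory is outside $\mathcal K_c$ has the same probability under $\nu_c$ as under a fixed $\nu_0$. Then, on average over $c$, the probability under $\nu_c$ that one of $T$ episodes lies in $\mathcal K_c$ is at most $T/N$.*

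*Proof.* Each sequence of outcomes that avoids $\mathcal K_c$ has the same probability under $\nu_c$ and $\nu_0$. So the probability of meeting $\mathcal K_c$ is also the same. Under $\nu_0$ the interaction does not depend on $c$, and a union bound finishes the proof. ∎

**Proof of Theorem 2.** Coupling step by step shows that the trajectory laws under $P$ and $Q$ are within total variation $\kappa H$. The value of any policy changes by at most this amount, which gives the upper bound.

For the lower bound, take $R=\lfloor(H-1)/(2b)\rfloor$. Then $N=q^R\ge A^{H/2}/q\ge2A^{H/2}/S$. Add an absorbing goal state, which $Q$ never enters. The fixed reward is $1$ for being at the goal at step $H$.

After the last round, $H'=H-1-Rb\ge H/3$ transitions remain. Under $\nu_c$, draw the rounds as in Lemma 3. If the draw is clean, each remaining transition moves a true claim to the goal with probability $\kappa$. In all other cases the state stays frozen. Condition (TV) holds.

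Let $\mathcal K_c$ be the set of honest trajectories, and let $\nu_0$ be the reference environment. Dishonest trajectories never reach the goal, by property 2. Lemma 1 applied to the rounds, together with Lemma 2, verifies the hypotheses of Lemma 6. Given honest rounds, property 3 shows that the expected reward is
$$
v^*=\omega\big(1-(1-\kappa)^{H'}\big)\ge\tfrac12(1-e^{-1})\min\{\kappa H/3,1\}\ge\tfrac1{10}\min\{\kappa H,1\}.
$$
Thus $\pi_c$ earns $v^*$ per episode. The learner earns at most $v^*T/N\le v^*/2$ per episode, on average over $c$. ∎

**Proof of Corollary 1.** Take $R$ and $N$ as in Theorem 1. Under $\nu_c$, draw $P$ as in Lemma 3. Give final reward $1$ if the draw is clean and the last claim is true, and $0$ otherwise. Let $M_c$ be the clean environment. It has probability at least $1-\alpha$, and $V^{\pi_c}(M_c)=1$.

Lemma 6 applies with $\nu_0$ equal to the verifier with zero reward. The value of a policy in $M_c$ is its probability of being honest. By property 3, this probability is the same under $\nu_c$. Run the output policy in an extra episode. Lemma 6 bounds its expected value, averaged over $c$, by $(T+1)/N\le(T+1)S/A^H$. ∎

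## C Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $n=|I|$. There is nothing to prove if $n=1$.

*Case (TV).* For every policy, the rows of the interval matrices under $P$ and $Q$ are within total variation $\kappa n$. Hence each entry of $Z_I-Q_I^\pi$ is at most $\kappa n$ in absolute value, and $\|P_I^\pi-Q_I^\pi\|\le2\kappa n$. The total is at most $(S+2)\kappa n\le\gamma n\le\sqrt{\gamma n}$.

*Case (LR).* We use the following inequality (Rio, 2009): if $p\ge2$, $F,G\in L^p$ and $\mathbb E[G|F]=0$, then
$$
\|F+G\|_p^2\le\|F\|_p^2+(p-1)\|G\|_p^2.
$$
Take $p=2\log_2S$, so that $S^{1/p}=\sqrt2$ and $p\kappa^2n\le1$.

Run any $\sigma\in\Pi$ under $Q$, starting from $x$ at the beginning of $I$. Let $L_i$ be the likelihood ratio of $P$ to $Q$ over the first $i$ transitions. This is a martingale with $L_0=1$ and $|L_{i+1}-L_i|\le\kappa L_i$. The inequality gives $\|L_i\|_p^2\le(1+p\kappa^2)^i$. Applying it again to $L_i-1$ gives
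$$
\|L_n-1\|_p^2\le p\kappa^2\sum_{i<n}(1+p\kappa^2)^i\le e^{p\kappa^2n}-1\le2p\kappa^2n=:\xi^2.
$$
By Hölder's inequality,
$$
|P_I^\sigma(x,y)-Q_I^\sigma(x,y)|\le\xi\,Q_I^\sigma(x,y)^{1-1/p}.
$$
Apply this with $\sigma=\mu_{h',y}$. Since $Q_I^\sigma(x,y)\ge Q_I^\pi(x,y)$, we obtain
$$
|Z_I(x,y)-Q_I^\pi(x,y)|\le\xi\,Q_I^\pi(x,y)^{1-1/p}.
$$
Taking $\sigma=\pi$ gives the same bound for $P_I^\pi-Q_I^\pi$. By concavity, $\sum_yQ_I^\pi(x,y)^{1-1/p}\le S^{1/p}$. Therefore $\|Z_I-P_I^\pi\|\le2\sqrt2\,\xi=\sqrt{\gamma n}$. ∎

**Proof of Lemma 5.** *Representation.* Let $|I|=2^d$ and $j\le J$. We claim that $X_I^j$ is a sum of at most $(2J+1)^{jd}$ terms $\pm Z_{I_1}\cdots Z_{I_n}$, where $I_1,\dots,I_n$ are consecutive intervals that partition $I$ and $n\le1+jd$.

The claim is immediate if $d=0$ or $j=0$. Otherwise, (1) contains $2j+1$ products, each with $i+i'\le j$. By induction, each product expands into at most $(2J+1)^{j(d-1)}$ terms. Each term has at most $2+j(d-1)\le1+jd$ factors. This proves the claim.

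The interval $[1,h)$ is split into at most $H/\ell+D\le D+2+60D^2\gamma H$ pieces. Hence $X_{<h}$ is a sum of at most $(2J+1)^K$ signed products, each with at most $K$ factors.

Expand one product over its intermediate states. With $I_i=[h_{i-1},h_i)$, $h_n=h$ and $y_0=s_1$, its contribution to $\tilde V^\pi(M)$ is
$$
\pm\sum_{y_1,\dots,y_n}\ \prod_{i=1}^nZ_{I_i}(y_{i-1},y_i)\;r_h(y_n,\pi_h(y_n)).
$$
Consider the probe $z$ with these times and states and with $a_i=\pi_{h_i}(y_i)$. By the Markov property, the summand equals $u_M(z)$ times a number in $[0,1]$ that does not depend on $M$. A given probe arises for only one $h$, and at most once per product. This proves (2) and the bound on $C$.

*Accuracy.* If $\ell=1$, the approximation is exact. Otherwise $\gamma\ell\le1/(30D^2)$. Put
$$
\lambda_d=D\sqrt\gamma\,\big(\sqrt2(1+1/D)\big)^d.
$$
For $2^d\le\ell$ we have $d\le D$, so $\lambda_d\le eD\sqrt{\gamma\ell}\le e/\sqrt{30}<1/2$.

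Let $E_I^j=P_I^\pi-X_I^j$. We prove by induction on $d$ that
$$
\|E_I^j\|\le\lambda_d^{j+1}/D\qquad\text{for }|I|=2^d\le\ell.\tag{4}
$$
For $d=0$ the error is zero. For $j=0$, the bound follows from Lemma 4. Now let $|I|=2^{d+1}\le\ell$ and $j\ge1$. Substituting $X=P^\pi-E$ in (1), and using $P_I^\pi=P_{I'}^\pi P_{I''}^\pi$, gives
$$
E_I^j=E_{I'}^jP_{I''}^\pi+P_{I'}^\pi E_{I''}^j+\sum_{i+i'=j-1}E_{I'}^iE_{I''}^{i'}-\sum_{i+i'=j}E_{I'}^iE_{I''}^{i'}.
$$
Consequently,
$$
\|E_I^j\|\le\frac{\lambda_d^{j+1}}D\Big(2+\frac jD+\frac{(j+1)\lambda_d}D\Big)\le\frac{\lambda_d^{j+1}}D\cdot2\Big(1+\frac jD\Big)\le\frac{\lambda_{d+1}^{j+1}}D.
$$
The last step uses $2\le(\sqrt2)^{j+1}$ for $j\ge1$. This proves (4).

Each of the at most $H$ factors of $X_{<h}$ is thus within $2^{-J-1}$ of the corresponding stochastic matrix. It follows that
$$
\|X_{<h}-P^\pi_{[1,h)}\|\le(1+2^{-J-1})^H-1\le H2^{-J}\le\varepsilon/H.
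$$
Summing over $h$ completes the proof. ∎

## D Proof of Theorem 3

By Lemma 5, $|\hat V_t(\pi)|\le B/\varepsilon$. Hoeffding's lemma, applied to the logarithm of the total weight, gives for every $\pi\in\Pi$ and every realization
$$
\sum_t\hat V_t(\pi)-\sum_t\langle w_t,\hat V_t\rangle\le\frac{\ln|\Pi|}\eta+\frac{\eta TB^2}{2\varepsilon^2}=\frac B\varepsilon\sqrt{2T\ln|\Pi|}.
$$
Given the past, $\hat V_t(\pi)$ has mean $\tilde V^\pi(M_t)$, which is within $\varepsilon$ of $V^\pi(M_t)$. Taking expectations and replacing estimates by values therefore costs at most $2\varepsilon T$. The probing episodes cost at most a further $\varepsilon T$. This proves the regret bound.

Finally, $K=O((1+\gamma H)D^3J)$, so $\ln B=O((1+\gamma H)\iota^5)$. The average regret is at most $4\varepsilon$ once $T\ge2B^2SH\ln A/\varepsilon^4$. Substituting the two values of $\gamma$ gives the stated bounds. ∎

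## E Proof of Theorem 4

We use a parity lock in the spirit of Tian et al. (2021), with each hidden bit conveyed by a majority vote.

There are $k$ stages of $n+1$ steps. In stage $i$ the learner selects an action $a_i$, and the environment then tosses $n$ coins. The state stores $a_i$, the number of heads so far, and the product of the majority signs of the completed stages. This takes at most $2A(n+1)\le2AH$ states. After the last stage the state is frozen. Under $Q$ all coins are fair.

A secret is a sequence $c$ of $k$ actions. Under $\nu_c$, draw independent uniform signs $\sigma_{i,a}$ for all stages and actions. The coins of stage $i$ show heads with probability $(1+\kappa\sigma_{i,a_i})/2$, so (LR) holds. The final reward is $1$ if the stored product equals $\sigma_0=\prod_i\sigma_{i,c_i}$, and $0$ otherwise. Under $\nu_0$, the sign $\sigma_0$ is instead independent and uniform.

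By Hoeffding's inequality, a majority differs from its underlying sign with probability at most $e^{-n\kappa^2/2}\le1/(10H)$. The policy that selects $c$ therefore has value at least $0.9$.

Let $\mathcal K_c$ contain the trajectories whose selected actions are $c$. If a trajectory has $a_i\ne c_i$, its probability does not involve $\sigma_{i,c_i}$. Averaging over that sign makes the reward a fair coin, exactly as under $\nu_0$. Lemma 6 thus applies with $N=A^k$. On average over $c$, the learner earns at most $1/2+T/N\le0.6$ per episode. The regret is at least $0.3\,T$. ∎
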